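# Optimally Combining Experts' Causal Models When the Causal Graph Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker must choose an intervention on the advice of experts. Each expert supplies structural equations for only some of the variables, and only to within some tolerance. We determine how well she can do when the true model is deterministic and acyclic, she knows its graph and a Lipschitz bound for each edge, and performance is measured in the worst case over all finite metric ranges of values.

The answer is the least cost $L$ of winning a recoloring game played on the paths of the graph. The least possible error in predicting a real-valued outcome is exactly $L$. The least possible regret in choosing values for a given set of ancestors of the outcome is exactly $2L$. If each expert is reliable independently with a known probability, and adversarial otherwise, the same game gives the exact minimax probability of misjudging the sign of an outcome that is bounded away from zero.

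For two experts, whenever $L$ is finite it is attained by a merged model whose equations can be selected in polynomial time. Three experts can determine an effect that no merged model predicts. For a sufficiently large fixed number of experts, deciding whether they determine an effect is EXPSPACE-complete, and even the best rule can amplify their errors by a doubly exponential factor.

## 1. Introduction

Suppose that a policymaker has to set the level of a farm subsidy, and cares about its effect on nutrition. Nobody has studied that effect directly. She does have advisers who have each studied a few of the relevant variables, some more precisely than others, and she does not trust them all equally. Before acting, she would like to know what their advice implies about the subsidy, and how far she can rely on the conclusion.

Alrajeh, Chockler, and Halpern [2] (ACH from now on) proposed to represent each adviser by a causal model and to *merge* the models. For each variable, the merged model takes the equation of the expert who describes that variable in the most detail. Their construction applies to models that are compatible, and in this way avoids the impossibility theorem of Bradley, Dietrich, and List [5]. Friedenberg and Halpern [6] extended it to experts with different areas of focus. These papers propose ways of combining models. They do not determine whether some other way would lead to better decisions, or what happens to the experts' errors when their models are combined.

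Related questions have been studied for probabilistic data. Gresele et al. [8] ask which joint causal models are consistent with given marginal ones. Lee and Bareinboim [13] give a sufficient condition for identifying an effect from studies that record different variables. Kivva, Novik, and Kiyavash [11] show that the do-calculus is incomplete when the inputs are arbitrary marginal distributions. In database theory, the analogous question is whether some views of a database determine a query [17]. This is undecidable for conjunctive queries over unrestricted databases [7], but has a simple answer for path queries [1, 12].

In this paper we find the best guarantee that *any* method of combining experts' structural equations can offer. Like ACH, we work with deterministic acyclic models with finite ranges. As is usual in the study of identification, we assume that the policymaker knows the causal graph. We also assume that she has a bound on the strength of each direct effect and a tolerance for each reported equation. From these data we define a one-player game, and write $L$ for the least cost of winning it. Our results concern the worst case over all finite ranges.

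- The best possible error in predicting a real-valued outcome is exactly $L$. The best possible regret in choosing values for a given set of its ancestors is exactly $2L$ (Theorem 3.3). This holds for every acyclic graph and every number of experts.
- With two experts, a suitably chosen merged model attains these bounds whenever they are finite (Theorem 4.1). With three, merging can miss an effect that the experts determine completely (Example 2.2).
- Once the number of experts reaches a certain constant, deciding whether $L$ is finite is EXPSPACE-complete, and a finite $L$ can be doubly exponential in the number of variables (Theorem 4.3).
- Suppose, following ACH, that expert $i$ is reliable with probability $p_i$, independently of the others, and let unreliable experts say anything. We give an exact formula for the least probability of misjudging whether an intervention helps or harms, provided that it does one or the other by a known margin (Theorem 5.1).

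Several ideas in the proofs come from elsewhere. Comparing two structures by means of two colors is taken from work on database views [7], and for a chain with exact experts our criterion has the same form as the one for path queries [1, 12]. Our worst-case models are term models, in the tradition of Birkhoff [4] and of quantitative equational logic [15]. Predicting the midpoint of the consistent values is standard in optimal recovery [16]. Section 5 uses the secret-sharing scheme of Ito, Saito, and Nishizeki [10], and a connection between adversarial testing and couplings (see, e.g., [3]).

Section 2 describes the models and the experts. Section 3 introduces the game and proves the main theorem. Section 4 compares merging with the optimum and gives the complexity result, whose proof is in the appendix. Section 5 treats unreliable experts, and Section 6 concludes.

## 2. Causal Models

We use structural-equations models [9]. Fix a finite directed acyclic graph $G$ whose vertices are the variables. A *signature* assigns to each variable $C$ a finite nonempty range $\mathcal R(C)$. A *model* $M$ over $G$ consists of a signature and, for each $C$, an equation
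$$F_C:\prod_{B\in \mathit{Par}(C)}\mathcal R(B)\to\mathcal R(C).$$
An equation may ignore some of its arguments, so $G$ says only which direct effects are possible. The equation of a root is a constant. Roots play the part of exogenous variables, and their constants that of ACH's default values. Other contexts are obtained by intervening on roots.

Throughout, $X$ is the set of variables to be intervened on, and $Y\notin X$ is the outcome. We write $M(x)$ for the value of $Y$ when the equations for $X$ are replaced by the setting $x$.

An expert is aware of only a set $S$ of variables, called her *scope*. An *$S$-path* is a directed path with at least one edge and no interior vertex in $S$. For $C\in S$, let $\mathit{Par}_S(C)$ consist of the variables in $S$ that have an $S$-path to $C$. Start with the equation for $C$, and repeatedly replace each argument outside $S$ by its own equation. This yields a function $M[S,C]$ of the variables in $\mathit{Par}_S(C)$. Together these functions form a causal model $M[S]$, the *marginal* of $M$ on $S$. It is what a perfect expert with scope $S$ would report.

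**Definition 2.1** [Determination]. The scopes $S_1,\dots,S_k$ *determine the effect of $X$ on $Y$* if any two models $M,M'$ over $G$ that have the same signature, and satisfy $M[S_i]=M'[S_i]$ for all $i$, also satisfy $M(x)=M'(x)$ for all $x$.

**Example 2.2.** A subsidy affects fertilizer use, which affects crop yield, which affects nutrition:
$$\mathit{SU}\to \mathit{FU}\to \mathit{CY}\to Y.$$
Let $X=\{\mathit{SU}\}$. Three perfect experts have scopes $\{\mathit{SU},\mathit{CY}\}$, $\{\mathit{FU},\mathit{CY}\}$, and $\{\mathit{FU},Y\}$.

The only reported equation for $Y$ has $\mathit{FU}$ as its argument, and every reported equation for $\mathit{FU}$ is a constant. So any model assembled from the experts' equations says that the subsidy has no effect on nutrition.

Nevertheless, the effect is determined. Ask the first expert which yield the subsidy produces. Ask the second for a level of fertilizer use that produces the same yield; there is one, namely the level that the subsidy actually induces. Finally, ask the third what nutrition results from the level named by the second. Since fertilizer acts only through yield, the answer is correct. ∎

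Real experts are not perfect. To measure their errors, from now on we let a signature include a metric $d_C$ on each range, where $\mathcal R(Y)$ is a set of real numbers with the usual distance. Larger values of $Y$ are better. (The metrics play no role in Definition 2.1.)

**Definition 2.3** [Consultation]. A *consultation* consists of $G$, $X$, $Y$, scopes $S_1,\dots,S_k$, a number $\lambda(B,C)>0$ for each edge $B\to C$, and a *tolerance* $\varepsilon_i(C)\ge0$ for each expert $i$ and each $C\in S_i$. A model is *bounded* if, for all $C$, $z$, and $z'$,
$$d_C\big(F_C(z),F_C(z')\big)\le\sum_{B\in\mathit{Par}(C)}\lambda(B,C)\,d_B(z_B,z'_B).$$
A *report* of expert $i$ gives, for each $C\in S_i$, a function $E_{i,C}$ with the same domain and codomain as $M[S_i,C]$. The report is *right about $M$* if, for all $C\in S_i$ and all $z$,
$$d_C\big(E_{i,C}(z),M[S_i,C](z)\big)\le\varepsilon_i(C).$$

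The policymaker knows the consultation, and is given the signature and the reports. She can use them in two ways.

- A *prediction rule* also receives a setting $x$ and outputs a number. Its *error* is the distance between that number and $M(x)$.
- A *choice rule* outputs a setting $\hat x$. Its *regret* is $\max_xM(x)-M(\hat x)$.

Rules may be randomized, in which case we take expectations. The *worst case* of a rule is the supremum over all signatures, all bounded models $M$, all reports that are right about $M$, and, for prediction, all $x$.

## 3. Interventions

### 3.1 The exchange game

Imagine two candidate models, one red and one blue, about which all the reports are right. We try to turn the red computation of $Y$ into the blue one in steps, each of which replaces only a piece that some expert has reported on.

For $C\notin X$, let $T_C$ be the set of directed paths that end at $C$ and contain no variable of $X$, including the one-vertex path $C$. We call these paths *nodes*. The *label* of a node $\pi$ is its first vertex, and its *weight* $w(\pi)$ is the product of $\lambda$ over its edges. The *inputs* of $\pi$ are the nodes obtained by adding one vertex at its front.

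This makes $T_C$ a tree, whose root is the one-vertex path. The subtree at any node labeled $B$ is a copy of $T_B$. We write $T$ for $T_Y$.

**Definition 3.1** [Blocks]. A pair $(i,C)$ with $C\in S_i\setminus X$ is *usable* if no $S_i$-path to $C$ starts in $X\setminus S_i$. If $(i,C)$ is usable and $\pi$ is labeled $C$, the *block of $i$ at $\pi$* is the smallest set of nodes that contains $\pi$ and contains every input of a member whose label is outside $S_i$. The remaining inputs of its members form its *border*. The *cost* of the block is $\varepsilon_i(C)w(\pi)$.

Thus a block is the part of the computation that a single equation of expert $i$ summarizes. Usability says that the intervention does not disturb this part in a way that the expert cannot express.

**Definition 3.2** [Exchanges]. Color each node of the tree red or blue. An *exchange* reverses the color of all the nodes in one block. It is allowed if

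- **E1.** all the nodes in the block have the same color, and
- **E2.** any two border nodes with the same label have identically colored subtrees.

The cost of an exchange is the cost of its block. For a set $I$ of experts, $L(I)$ is the least total cost of a sequence of exchanges, using blocks of experts in $I$, that turns the all-red coloring of $T$ into the all-blue one. If there is no such sequence, $L(I)=\infty$. We write $L$ for $L(\{1,\dots,k\})$.

Condition E2 reflects the fact that an expert's equation has only one argument for $B$, even if $B$ influences $C$ along several paths. Note that every exchange can be undone at the same cost.

In Example 2.2, $T$ has three nodes, which we identify with their labels. The blocks of the three experts are $\{\mathit{FU},\mathit{CY}\}$, $\{\mathit{CY}\}$, and $\{\mathit{CY},Y\}$. We can win by turning the first blue, the second red, and the third blue. Every winning sequence exchanges the first and third blocks an odd number of times, and hence also the second. So if all $\lambda$ are 1, then $L=\varepsilon_1(\mathit{CY})+\varepsilon_2(\mathit{CY})+\varepsilon_3(Y)$.

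### 3.2 The best possible rules

**Theorem 3.3.** *For every consultation, the following hold.*

*(a) The least worst-case error of a prediction rule is $L$.*

*(b) If $X$ contains an ancestor of $Y$, then the least worst-case regret of a choice rule is $2L$.*

*(c) The scopes determine the effect of $X$ on $Y$ if and only if $L<\infty$.*

The proof rests on two lemmas. The first says that exchanges are a sound way to reason.

**Lemma 3.4.** *Let $M^r$ and $M^b$ be bounded models with the same signature. If each expert in $I$ has a report that is right about both, then $|M^r(x)-M^b(x)|\le2L(I)$ for all $x$.*

**Proof.** Fix $x$. Given a coloring of $T$, assign values to the nodes, working toward the root. At a node with label $C$ and color $c\in\{r,b\}$, apply the equation for $C$ in $M^c$. Use $x$ for the parents in $X$, and the values of the inputs for the other parents. The root has value $M^r(x)$ in the all-red coloring and $M^b(x)$ in the all-blue one.

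Consider an exchange of the block of $i$ at a node $\pi$ labeled $C$. By E2, all border nodes labeled $B$ have the same value $z_B$, and the exchange does not alter it. For $B\in X$, put $z_B=x_B$. By usability, every variable of $X$ that feeds into the block belongs to $S_i$. So when the block has color $c$, evaluating it carries out exactly the substitutions that define $M^c[S_i,C]$. The exchange therefore moves the value of $\pi$ between
$$M^r[S_i,C](z)\quad\text{and}\quad M^b[S_i,C](z).\tag{1}$$
Both are within $\varepsilon_i(C)$ of the report, so they are within $2\varepsilon_i(C)$ of each other.

At each subsequent node on the way from $\pi$ to the root, only one argument can change. By boundedness, the value of the root changes by at most $2\varepsilon_i(C)w(\pi)$. Summing over a cheapest sequence of exchanges gives the result. ∎

The second lemma says that no other way of reasoning does better.

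**Lemma 3.5.** *Let $\delta$ be a real number with $0<\delta\le L(I)$. There are bounded models $M^-,M^0,M^+$ with a common signature such that*

*(i) $\mathcal R(Y)\subseteq[-\delta,\delta]$, and every variable other than $Y$ and its ancestors has a one-point range;*

*(ii) $M^-(x)=-\delta$ for every $x$, and $M^+(x^*)=\delta$ for some $x^*$;*

*(iii) for each $i\in I$, the report $M^0[S_i]$ is right about both $M^-$ and $M^+$.*

**Proof.** Variables with one-point ranges satisfy all the requirements trivially, so we need only define the models on $Y$ and its ancestors.

*Step 1: colorings as values.* For $C\notin X$, let $Q_C$ consist of the colorings of $T_C$ and one extra value $\bot$. For $C\in X$, let $Q_C=\{*,\bot\}$. For colorings $s,t$ of $T_C$, let $\rho_C(s,t)$ be the least cost of turning $s$ into $t$ in $T_C$, using blocks of experts in $I$; it is $\infty$ if this cannot be done. All other pairs of distinct values are at distance $\infty$. Then $\rho_C$ is a pseudometric, possibly with infinite values.

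For $c\in\{r,b\}$, define a model $N^c$ on these ranges by equations $f^c_C$ as follows. If $C\in X$ or some argument is $\bot$, the value is $\bot$. Otherwise, the value is the coloring of $T_C$ whose root has color $c$ and whose subtrees at the inputs of the root are colored as the arguments specify. We claim that
$$\rho_C\big(f^c_C(z),f^c_C(z')\big)\le\sum_B\lambda(B,C)\,\rho_B(z_B,z'_B),\tag{2}$$
and that, for $i\in I$ and $C\in S_i$,
$$\rho_C\big(N^r[S_i,C](z),\,N^b[S_i,C](z)\big)\le\varepsilon_i(C).\tag{3}$$

For (2), we may assume that the right side is finite, so that $z$ and $z'$ have $\bot$ in the same positions. If there is such a position, or if $C\in X$, the left side is 0. Otherwise, observe that an exchange in $T_B$ is also an exchange in the corresponding subtree of $T_C$, with its cost multiplied by $\lambda(B,C)$. Converting the subtrees one at a time gives (2).

For (3), note that $\bot$ propagates along every path. So both values are $\bot$ if $C\in X$, if $z$ has an entry $\bot$, or if $(i,C)$ is not usable. In the remaining case, $N^c[S_i,C](z)$ is the coloring in which the block of $i$ at the root has color $c$ and the subtree at each border node labeled $B$ is colored by $z_B$. The two colorings satisfy E1 and E2, and differ by one exchange of cost $\varepsilon_i(C)$.

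*Step 2: a model halfway between.* Put $\Delta_Y=2\delta$. Working backward from $Y$, choose positive numbers $\Delta_B$ such that $\Delta_C\le\lambda(B,C)\Delta_B$ for each edge. Give $C$ the range $Q_C\times Q_C$, with distance
$$d_C\big((s,t),(s',t')\big)=\min\{\Delta_C,\ \rho_C(s,s')+\rho_C(t,t')\}.$$
With equations acting coordinatewise, define
$$M^-=N^r\times N^r,\qquad M^0=N^r\times N^b,\qquad M^+=N^b\times N^b.$$

These models satisfy the boundedness inequality. Indeed, if $d_B(z_B,z'_B)=\Delta_B$ for some parent $B$, then its right side is at least $\Delta_C$. Otherwise no distance between arguments is truncated, and we add (2) over the two coordinates. In particular, the equations respect distance 0, so we may identify values at distance 0 and obtain metrics. Since $M^0$ differs from each of $M^\pm$ in just one coordinate, (3) gives (iii).

*Step 3: a real-valued outcome.* Let $\mathbf b$ be the all-blue coloring of $T$. In all three models, compose the equation for $Y$ with the map
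$$q\mapsto\delta-d_Y\big(q,(\mathbf b,\mathbf b)\big),$$
and take the image of this map as $\mathcal R(Y)$. The map does not increase distances, and no ancestor of $Y$ depends on $Y$. Hence boundedness and (iii) are preserved, and (i) holds.

Let $x^*$ give the value $(*,*)$ to each ancestor of $Y$ in $X$. Then $M^+(x^*)=\delta$. Under any setting of $X$, the value of $Y$ in $N^r$ is either $\bot$ or the all-red coloring. Both are at distance at least $L(I)\ge\delta$ from $\mathbf b$. Hence $M^-(x)=\delta-2\delta=-\delta$ for every $x$. ∎

We shall also need products of these models. Suppose that we apply Lemma 3.5, with the same $\delta$, to sets $I_1,\dots,I_m$, and obtain triples $M_j^-,M_j^0,M_j^+$. For $\sigma\in\{-,0,+\}^m$, let $M^\sigma$ be the coordinatewise product of the models $M_j^{\sigma_j}$, with the maximum metric on each range. It satisfies the boundedness inequality, and (iii) gives the following property.

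> **(P)** If $\sigma'$ is obtained from $\sigma$ by setting to 0 some coordinates $j$ for which $i\in I_j$, then $M^{\sigma'}[S_i]$ is right about $M^\sigma$.

The outcome in $M^\sigma$ is a vector in $[-\delta,\delta]^m$. Each time we use the product, we say how to turn this vector into a number.

**Proof of Theorem 3.3.** For part (a), consider the finitely many bounded models that have the given signature and about which all the reports are right. Predict the midpoint of the largest and smallest values of $M(x)$ among them. By Lemma 3.4, the error is at most $L$.

Conversely, take any real $\delta$ with $0<\delta\le L$, and let the experts report the marginals of the model $M^0$ of Lemma 3.5. The truth may be $M^-$ or $M^+$, so any prediction at $x^*$ has expected error at least $\delta$ for one of them.

For part (b), choosing a setting with the largest prediction gives regret at most $2L$. For the lower bound, take $\delta$ as before and form the product of $m$ copies of the triple. Choose a path $B_0\to\dots\to B_h=Y$ whose only vertex in $X$ is $B_0$.

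Add to the value of each of $B_0,\dots,B_{h-1}$ a *tag* in $\{1,\dots,m\}$. The equation for $B_0$ gives tag 1, and each of $B_1,\dots,B_{h-1}$ copies the tag of its predecessor on the path. The variable $Y$ outputs the coordinate of its vector that is named by the tag of $B_{h-1}$. Add $\Delta_{B_l}$ to the distance between any two values of $B_l$ with different tags. The inequalities $\Delta_C\le\lambda(B,C)\Delta_B$, with $\Delta_Y=2\delta$, ensure that the models are still bounded. Tags are computed in the same way in all the models, so (P) still holds.

Let the experts report the marginals of $M^{(0,\dots,0)}$. Any choice rule gives $B_0$ some tag $j$ with probability at most $1/m$. Let the truth be $M^\sigma$, where $\sigma_j=+$ and all other coordinates are $-$. By (P), the reports are right. By (i) and (ii), the best setting has outcome $\delta$, while every setting with a tag other than $j$ has outcome $-\delta$. So the regret is at least $2\delta(1-1/m)$. Now let $m\to\infty$ and $\delta\to L$.

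For part (c), note that whether $L$ is finite does not depend on $\lambda$ or on the tolerances. Suppose that $L<\infty$, and that $M^r$ and $M^b$ have the same marginals. Then the two values in (1) are equal, so no exchange alters the value of the root. Thus $M^r(x)=M^b(x)$, with no need for boundedness. If $L=\infty$, apply Lemma 3.5 with all tolerances 0 and $\delta=1$. The models $M^-$ and $M^+$ have the same marginals and different outcomes at $x^*$. ∎

In both lower bounds, the reports are the exact marginals of a single model. So perfect agreement among the experts does not improve the guarantees.

Part (c) also shows why some knowledge of the graph is needed. If the policymaker knows only the causal order, then $G$ contains every forward edge. The root of $T$ then lies in a block only if a single scope contains $Y$ and all the variables of $X$ that precede it.

## 4. Merging Causal Models

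The rule in Theorem 3.3 searches through all models that fit the reports. Merging is far simpler, so it is worth knowing when it does as well.

### 4.1 Two experts

A *merged model* adopts, for each variable that it needs, the equation reported by one expert. This is the form of ACH's construction, except that we let the choice of expert depend on $X$ and on the tolerances.

Let $\lambda_i(B,C)$ be the sum, over all $S_i$-paths from $B$ to $C$, of the product of $\lambda$ along the path. Put $e(C)=0$ for $C\in X$. For $C\notin X$, put
$$e(C)=\min_{i:\ (i,C)\text{ usable}}\Big(\varepsilon_i(C)+\sum_{B\in\mathit{Par}_{S_i}(C)}\lambda_i(B,C)\,e(B)\Big),\tag{4}$$
where an empty minimum is $\infty$. All these numbers can be computed in topological order with polynomially many arithmetic operations. The *best merged model* adopts the equation of a minimizing expert for each $C\notin X$ with $e(C)<\infty$.

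**Theorem 4.1.** *For any number of experts, if $e(Y)<\infty$ then the best merged model has worst-case error at most $e(Y)$. If there are at most two experts, then $e(Y)=L$.*

**Proof.** Under the intervention $x$, let $v$ be the values of the variables in the true model $M$, and let $\hat v$ be their values in the best merged model. Suppose that expert $i$ was chosen for $C$. By usability, $v_C=M[S_i,C](v)$. Applying boundedness along the substitutions that define $M[S_i,C]$, we get
$$d_C(\hat v_C,v_C)\le\varepsilon_i(C)+d_C\big(M[S_i,C](\hat v),M[S_i,C](v)\big)\le\varepsilon_i(C)+\sum_B\lambda_i(B,C)\,d_B(\hat v_B,v_B).$$
By induction, $d_C(\hat v_C,v_C)\le e(C)$. This proves the first claim, and Theorem 3.3(a) then gives $L\le e(Y)$.

Next, $e(C)$ is the least total cost of a partition of $T_C$ into blocks. Indeed, such a partition consists of a block of some expert $i$ at the root, together with partitions of the subtrees at its border. The border nodes labeled $B$ have total weight $\lambda_i(B,C)$, so the least cost satisfies (4).

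Now take a winning sequence of exchanges. For each block $\tau$ of each expert, let $h(\tau)$ be the number of times it is turned blue minus the number of times it is turned red. Every node starts red and ends blue, so
$$\sum_{\tau\ni\pi}h(\tau)=1\qquad\text{for all }\pi\in T.\tag{5}$$
The blocks of any one expert are pairwise disjoint. With two experts, the sum in (5) therefore has at most two terms. They are integers, so exactly one of them is positive. Thus the blocks with $h(\tau)>0$ partition $T$. Each of them was exchanged at least once, so the sequence costs at least $e(Y)$. ∎

For instance, let $G$ be $A\to B\to Y$, with $X=\{A\}$ and scopes $\{A,B,Y\}$ and $\{A,Y\}$. Then
$$L=\min\{\varepsilon_1(Y)+\lambda(B,Y)\varepsilon_1(B),\ \varepsilon_2(Y)\}.$$
The more detailed expert should be preferred only if her accumulated error is smaller.

Example 2.2 has $e(Y)=\infty$ and $L<\infty$, so the second claim of the theorem fails for three experts.

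### 4.2 Compatible scopes

Call the scopes *compatible* if, for all $i,j$ and all $C\in S_i\cap S_j$, either $\mathit{Par}_{S_j}(C)\subseteq S_i$ or $\mathit{Par}_{S_i}(C)\subseteq S_j$. If the parents of each $C$ in expert $i$'s model are exactly $\mathit{Par}_{S_i}(C)$, this follows from pairwise compatibility in the sense of ACH (by their condition MI1). ACH suggest that merging compatible models makes full use of the experts' information. For exact reports and our choice of equations, this is so.

**Proposition 4.2.** *Compatible scopes determine the effect of $X$ on $Y$ if and only if $e(Y)<\infty$.*

**Proof.** Since $L\le e(Y)$, it suffices to show that if $L<\infty$, then $T$ can be partitioned into blocks.

Suppose that $i$ and $j$ both have blocks at a node labeled $C$, and that $\mathit{Par}_{S_j}(C)\subseteq S_i$. Then $S_i$ contains the labels of the border of $j$'s block, and all the variables of $X$ that feed into that block. So $j$'s block is a disjoint union of blocks of $i$.

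By compatibility, the blocks at any node are therefore nested, and each one other than the smallest is a disjoint union of smaller blocks. Call the smallest block at a node *basic*. By induction on size, every block is a disjoint union of basic blocks. Hence (5) has an integer solution $h$ that uses only basic blocks.

Go through the nodes in order of distance from the root. Assume that the basic blocks at the nodes seen so far have $h\in\{0,1\}$, and that those with $h=1$ are disjoint. If one of the latter contains the next node $\pi$, then (5) forces $h=0$ on the basic block at $\pi$, if there is one. Otherwise, (5) forces there to be a basic block at $\pi$ with $h=1$. It is disjoint from the earlier blocks with $h=1$, since an earlier block that meets it must contain $\pi$. In the end, the blocks with $h=1$ partition $T$. ∎

### 4.3 The general case

One might hope to extend merging by a few further rules, such as the one in Example 2.2, and so obtain an efficient test for everything that the experts determine. No such test exists.

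**Theorem 4.3.** *There is a constant $k_0$ such that the following hold.*

*(a) Given $G$, $X$, $Y$, and the scopes, deciding whether the scopes determine the effect of $X$ on $Y$ is EXPSPACE-complete. This remains true with at most $k_0$ experts and at most $k_0$ parents per variable.*

*(b) For each $n\ge1$ there is a consultation with $O(n)$ variables, at most $k_0$ experts, and all $\lambda$ and all tolerances equal to 1, for which $2^{2^n}\le L<\infty$.*

The proof is in the appendix. The growth in (b) is of the largest possible kind. With $N$ variables, $T$ has fewer than $2^N$ nodes, and a shortest winning sequence never repeats a coloring. So with unit costs, a finite $L$ is less than $2^{2^N}$.

## 5. Combining the Opinions of Unreliable Experts

So far, every expert has stayed within her tolerance. ACH also give the policymaker a degree of confidence $p_i$ in each expert, and treat the experts as independent. The set of *reliable* experts is then $I$ with probability
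$$P(I)=\prod_{i\in I}p_i\prod_{i\notin I}(1-p_i).$$
We assume nothing about what the other experts report.

Fix a margin $\delta>0$. A *scenario* consists of

- a bounded model $M$;
- a setting $x$ with $|M(x)|\ge\delta$; and
- for each $I$, a distribution on the reports of all the experts, under which the experts in $I$ are right about $M$.

The set $I$ is drawn from $P$, and then the reports are drawn. The policymaker sees the signature, $x$, and the reports, but not $I$. She must say whether $M(x)$ is positive or negative, and she may randomize.

A *coupling* is a distribution $\mu$ on pairs $(I,J)$ of sets of experts whose two marginals are both $P$. Define
$$q(\delta)=\max_\mu\ \mu\{(I,J):L(I\cap J)\ge\delta\}.$$

**Theorem 5.1.** *For every consultation, all $p_1,\dots,p_k$, and every $\delta>0$, the least probability of a wrong answer that the policymaker can guarantee in all scenarios is exactly $q(\delta)/2$.*

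**Proof.** For the upper bound, fix the signature and $x$. Consider the finite zero-sum game in which an adversary chooses $M$ and reports for each $I$, subject to the conditions above, and the policymaker chooses a map from reports to signs. By the minimax theorem, it suffices to bound the error of her best response to an arbitrary mixed strategy of the adversary.

Given such a strategy, let $a^\pm(I,E)$ be the probability that $M(x)$ has sign $\pm$, the reliable set is $I$, and the reports are $E$. Put $a^\pm(E)=\sum_Ia^\pm(I,E)$. The best response errs with probability
$$\eta=\sum_E\min\{a^+(E),a^-(E)\}.$$
Omitting terms whose denominator is 0, define
$$\nu(I,J)=\sum_E\frac{a^+(I,E)\,a^-(J,E)}{\max\{a^+(E),a^-(E)\}}.$$

The total mass of $\nu$ is $\eta$. If $\nu(I,J)>0$, then the same reports of the experts in $I\cap J$ are right about two models whose outcomes differ by at least $2\delta$. So $L(I\cap J)\ge\delta$, by Lemma 3.4. Moreover,
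$$\sum_J\big(\nu(I,J)+\nu(J,I)\big)\le\sum_E\big(a^+(I,E)+a^-(I,E)\big)=P(I).$$
The symmetric measure $\nu(I,J)+\nu(J,I)$ can therefore be completed to a coupling by adding mass on the diagonal. It follows that $2\eta\le q(\delta)$.

For the lower bound, we must hide the answer from all the relevant sets of experts at once, since $M$ is fixed before the reliable set is drawn. List all the sets $I_1,\dots,I_m$ with $L(I_j)\ge\delta$; the empty set is one of them. Apply Lemma 3.5 to each, and form the products $M^\sigma$. Compose the equation for $Y$ with
$$g(y_1,\dots,y_m)=\Big(\prod_j\operatorname{sgn}y_j\Big)\min_j|y_j|.$$

The map $g$ does not increase distances in the maximum metric. If $g(y)$ and $g(y')$ have opposite signs, then so do $y_j$ and $y'_j$ for some $j$, and
$$|g(y)-g(y')|\le|y_j|+|y'_j|=|y_j-y'_j|.$$
Otherwise, $|g(y)-g(y')|=\big|\min_j|y_j|-\min_j|y'_j|\big|\le\max_j|y_j-y'_j|$. So the models are bounded and (P) holds. Let $x$ be the tuple of the settings $x^*$. For $\sigma\in\{-,+\}^m$, we have $M^\sigma(x)=\delta\prod_j\sigma_j$.

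Draw $(I,J)$ from a maximizing coupling, and independently draw $\sigma$ uniformly from $\{-,+\}^m$. Define $\sigma'$ and the reports as follows.

- If $I\cap J=I_j$, let $\sigma'$ be $\sigma$ with coordinate $j$ negated, and let $\sigma^\circ$ be $\sigma$ with coordinate $j$ set to 0. The experts in $I\cap J$ report marginals of $M^{\sigma^\circ}$, those in $I\setminus J$ report marginals of $M^\sigma$, and all others report marginals of $M^{\sigma'}$.
- If $I\cap J$ is not on the list, let $\sigma'=\sigma$, and let everyone report marginals of $M^\sigma$.

By (P), the experts in $I$ are right about $M^\sigma$, and those in $J$ are right about $M^{\sigma'}$. Now toss a fair coin, and take the truth and the reliable set to be either $(M^\sigma,I)$ or $(M^{\sigma'},J)$.

Each of $\sigma$ and $\sigma'$ is uniform and independent of $(I,J)$. So, conditional on the index of the true model, the reliable set has distribution $P$. We have thus described a mixture of scenarios. The reports do not depend on the coin, and with probability $q(\delta)$ the two sides of the coin give opposite answers. Every rule therefore errs with probability at least $q(\delta)/2$ in the mixture, and hence in some scenario. ∎

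**Example 5.2.** Suppose that $k$ is odd, that $p_i=p>1/2$ for all $i$, and that each expert suffices alone, so that $L(\{i\})<\delta$. Then $L(I\cap J)\ge\delta$ exactly when $I$ and $J$ are disjoint. This requires one of them to be a minority, so $q(\delta)$ is at most twice the probability that the reliable experts are a minority. Coupling each minority with its complement, in both orders, attains this bound. Theorem 5.1 thus gives the error probability of Condorcet's majority vote.

In Example 2.2, on the other hand, all three experts are needed. If $L<\delta$, the least probability of error is $\min\{1/2,\ 1-p_1p_2p_3\}$. ∎

## 6. Conclusions

For deterministic acyclic models with a known graph and known bounds on direct effects, one game gives the exact worst-case value of experts' advice. It does so for predicting an outcome, for choosing the values of an intervention, and for judging an intervention when experts may be unreliable. Merging is optimal for two experts who stay within their tolerances, and it recovers every determined effect when the reports are exact and the scopes are compatible. In general it loses information, and no efficient procedure can recognize all the effects that the experts determine.

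Our lower bounds take the worst case over all finite ranges, and the ranges that we construct can be very large. With small ranges, or for particular reports, the policymaker may do better than $L$. We have not tried to minimize $k_0$, and we do not know the complexity of computing $L$ for three experts. It would also be valuable to have exact guarantees for a policymaker who is uncertain about the graph itself.

## Appendix A. Proof of Theorem 4.3

By Theorem 3.3(c), we must decide whether a winning sequence of exchanges exists. A coloring of $T$ can be stored, and an exchange checked, in exponential space. Guessing the exchanges one at a time and applying Savitch's theorem [18] shows that the problem is in EXPSPACE.

For the lower bounds, we first express a computation as rewriting on a tree, and then simulate the rewriting by exchanges.

### A.1 Rewriting on a tree

The *cells* are the words $u\in\{1,2\}^*$ of length at most $n$. They form a complete binary tree, in which the *depth* of $u$ is its length. A *configuration* assigns to each cell a symbol from a finite alphabet $\Gamma$.

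A *rule* consists of a depth $\ell<n$, a direction $a\in\{1,2\}$, and two *sides* $(\gamma,\gamma')$ and $(\theta,\theta')$ in $\Gamma^2$, with $\gamma\ne\theta$ and $\gamma'\ne\theta'$. If $u$ has depth $\ell$ and the cells $(u,ua)$ hold one side, the rule allows us to replace it by the other.

Let $\kappa_0$ be the configuration with the symbol *start* at the root and blanks elsewhere. Let $\kappa_1$ be the configuration with the symbol *accept* at the root and blanks elsewhere.

**Lemma A.1.** *Let $\mathcal A$ be a deterministic one-tape Turing machine that uses at most the first $2^n$ tape squares on inputs of length $n\ge1$. There is an alphabet $\Gamma$, depending only on $\mathcal A$, and a polynomial-time map from inputs to sets of rules, such that $\kappa_0$ can be rewritten to $\kappa_1$ if and only if $\mathcal A$ accepts. Any such rewriting has at least as many steps as the computation of $\mathcal A$.*

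**Proof.** Consider a deterministic finite-state head that walks on the cells. In each step it overwrites the current cell and moves to an adjacent one. Its behavior may depend on the depth, and when it moves toward the root, its new state may depend on which child it leaves. We record the state of the head in the symbol of the cell that it occupies. Every step then changes the symbols of both cells involved, so the steps can be written as rules. The symbols *start* and *accept* represent the head on a blank cell, in its initial state and its accepting state.

Use the cells other than the root, in preorder, as the tape. There are at least $2^n$ of them, and the first $n$ form the leftmost branch. The head writes the input on this branch, using its dependence on the depth, and returns to the first square. It then simulates $\mathcal A$. It can reach the preorder successor or predecessor of a cell with finitely many states, since it recognizes the leaves and the root by their depth and knows which child it has just left. If $\mathcal A$ accepts, the head erases the tree in one traversal and halts at the root, giving $\kappa_1$.

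Rules can also be applied backward, but this does no harm, by a standard argument (cf. [14]). Rules preserve the number of heads. A configuration with one head has at most one successor, and $\kappa_1$ has none. So applying a rule in either direction preserves whether the forward run reaches $\kappa_1$. If the run does reach $\kappa_1$, the application changes its length by exactly one. Both claims follow. ∎

### A.2 The graph and the experts

The *initial symbol* of depth $\ell$ is *start* if $\ell=0$, and blank otherwise. Given the rules, we construct $G$ as follows.

- There are variables $K_0,\dots,K_n$, and an edge $K_0\to Y$.
- For $\ell<n$ and $a\in\{1,2\}$, there is a variable $D_{\ell,a}$, with edges $K_{\ell+1}\to D_{\ell,a}\to K_\ell$.
- For each $\gamma\in\Gamma$ other than the initial symbol of depth $\ell$, $K_\ell$ has a parent $Z_{\ell,\gamma}$, called a *symbol variable*.
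- For each rule $r$ of depth $\ell$, $K_\ell$ has a parent $W_r$, called a *marker*.
- Each variable $C$ listed so far, including $Y$, has one more parent $X_C$ of its own. These roots form the set $X$.

We assign depth $\ell$ to $K_\ell$, to its parents, and to the roots $X_C$ attached to those parents. There are at most $2|\Gamma|^4$ rules of each depth. So $G$ has $O(n)$ variables, and its in-degree is bounded in terms of $|\Gamma|$.

The tree $T$ has one node labeled $K_\ell$ for each cell of depth $\ell$, and each such node has its own symbol nodes and marker nodes. Identify a coloring with its set of blue nodes. Encode a configuration $\kappa$ by the set $[\kappa]$ of symbol nodes that name the contents of the cells; a cell that holds its initial symbol contributes no node. This encoding is injective. We have $[\kappa_0]=\emptyset$ and $[\kappa_1]=\{\alpha\}$, where $\alpha$ is the unique node labeled $Z_{0,\mathit{accept}}$.

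For each rule $r$, with depth $\ell$ and direction $a$, and for each side $(\gamma,\gamma')$ of $r$, define
$$H=\{K_\ell,D_{\ell,a},K_{\ell+1},W_r\}\cup\{Z_{\ell,\xi}:\xi\ne\gamma\}\cup\{Z_{\ell+1,\xi}:\xi\ne\gamma'\}.$$
(Representing a symbol by the part left out of a pattern resembles the "spiders" of [7].) Let $S(H)$ consist of $K_\ell$ and all parents of members of $H$ that are not themselves in $H$. Every variable in $H\cup S(H)$ has depth $\ell$ or $\ell+1$.

Number the sets $H$ arising at each depth $\ell$, using numbers up to $4|\Gamma|^4$. For each number and each parity, introduce an expert whose scope is the union of $S(H)$ over the sets $H$ that have that number and whose $\ell$ has that parity. The sets $H\cup S(H)$ belonging to one expert are pairwise disjoint.

A pair $(i,C)$ can be usable only if $S_i$ contains both $C$ and $X_C$. For the experts just defined, this happens only when $C$ is the variable $K_\ell$ of one of $i$'s sets $H$. That pair is indeed usable, since every $S_i$-path to $K_\ell$ starts in $H$ or in $S(H)$. Its block at a cell $u$ is the copy of $H$ on the cells $u$ and $ua$. We call these blocks *rule blocks*. The border nodes of a rule block have distinct labels, so E2 holds automatically.

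Finally, add one expert whose scope consists of $Y$, $Z_{0,\mathit{accept}}$, and all of $X$ except the parent of $Z_{0,\mathit{accept}}$. Her only block is $T\setminus\{\alpha\}$, which we call the *final block*. Its border is $\{\alpha\}$, so again E2 is automatic. There are at most $8|\Gamma|^4+1$ experts in all.

### A.3 Correctness

**Lemma A.2.** *If $\kappa_0$ can be rewritten to $\kappa_1$, then exchanges of rule blocks lead from $\emptyset$ to $\{\alpha\}$. Conversely, if $t$ such exchanges lead from $\emptyset$ to $\{\alpha\}$, then $\kappa_0$ can be rewritten to $\kappa_1$ in at most $t$ steps.*

**Proof.** To apply a rule at $u$, first turn blue the block for the side that the cells currently hold. All the symbol nodes of $u$ and $ua$ are now blue. Then turn red the block for the other side. What remains is the encoding of the new configuration.

For the converse, we show by induction that after $t$ exchanges the coloring is a disjoint union
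$$[\kappa]\cup\tau_1\cup\dots\cup\tau_m,$$
where the $\tau_j$ are rule blocks and $\kappa$ is reachable from $\kappa_0$ in at most $t$ steps. Turning a red block blue simply adds it to the list.

Suppose that a blue block $\tau$, for rule $r$ at cell $u$, is turned red. Its marker node lies in some $\tau_j$, which must also be a block for $r$ at $u$. If $\tau_j=\tau$, we remove it from the list. Otherwise, say that $\tau_j$ belongs to the side $(\gamma,\gamma')$ and $\tau$ to the side $(\theta,\theta')$. No other block in the list contains a symbol node of $u$ or $ua$, since it would then share the $K$-node of that cell with $\tau_j$.

As $[\kappa]$ is disjoint from $\tau_j$, the cell $u$ holds either $\gamma$ or its initial symbol. If $\gamma$ is not the initial symbol, then its symbol node at $u$ lies in $\tau$, because $\gamma\ne\theta$. That node is thus blue. It lies in no block of the list, so it belongs to $[\kappa]$. In either case, $u$ holds $\gamma$. In the same way, $ua$ holds $\gamma'$.

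So $r$ applies to $\kappa$ at $u$, giving a configuration $\kappa'$. The new coloring is the disjoint union of $[\kappa']$ and the listed blocks other than $\tau_j$. This completes the induction.

If the coloring is $\{\alpha\}$, then no marker node is blue. Hence $m=0$ and $\kappa=\kappa_1$. ∎

If $\mathcal A$ accepts, then by Lemmas A.1 and A.2 we can reach $\{\alpha\}$. Exchanging the final block then wins the game.

Conversely, take a winning sequence of $t$ exchanges. The final block can be exchanged only between $\emptyset$ and $T\setminus\{\alpha\}$, or between $\{\alpha\}$ and $T$. Cut the sequence at these exchanges. Each resulting stretch uses only rule blocks, begins and ends at one of these four colorings, and preserves the color of the root.

If every stretch ended where it began, the sequence would end at $\emptyset$ or at $T\setminus\{\alpha\}$. So some stretch joins $\emptyset$ and $\{\alpha\}$, or joins $T$ and $T\setminus\{\alpha\}$. Reversing it and swapping the two colors if necessary, we get at most $t$ exchanges of rule blocks that lead from $\emptyset$ to $\{\alpha\}$. By the two lemmas, $\mathcal A$ accepts within $t$ steps.

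For part (a), take $\mathcal A$ to decide an EXPSPACE-complete language, padded so that $2^n$ squares suffice. For part (b), take $\mathcal A$ to count through all binary strings of length $2^n$ and then accept. With all $\lambda$ and all tolerances equal to 1, every exchange costs 1, so $2^{2^n}\le L<\infty$. Any $k_0$ that bounds the number of experts and the in-degree for these two machines satisfies the theorem. ∎
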